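# Continuous-Time Multi-Agent Path Finding on Directed Graphs Is Decidable for Three Agents and Undecidable for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous-time Multi-Agent Path Finding (MAPF$_R$), agents have a physical extent and may wait at vertices for any real duration. Recent solvers return an optimal solution when one exists, but they need not recognise an unsolvable instance. We determine exactly how many agents a complete solver can handle. We use the standard model: equal discs, which may touch, move at unit speed along the straight edges of a directed graph, and all data are rational. With two agents, solvability is decidable in polynomial time. With three, it is decidable and there is a complete and optimal solver. With four, it is undecidable, even when three of the agents are confined to simple cycles. The positive results also cover undirected graphs, while the negative result uses one-way edges.

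## 1 Introduction

Multi-Agent Path Finding (MAPF) asks for collision-free plans that bring a team of agents to their goals. The classical model has finitely many configurations, so solvability is decidable. It can be tested in polynomial time on undirected graphs [9] and is NP-hard on directed ones [14]. Such a test complements Conflict-Based Search (CBS) [15], which finds optimal solutions but may run forever when there is none.

MAPF$_R$ gives the agents a shape and makes time real-valued. Its best-known solver is Continuous-time CBS (CCBS) [2]. Li, Chen, Vered and Harabor [10] showed that CCBS either fails to terminate or discards solutions, depending on how its constraints are read. They also explained why the classical solvability tests do not carry over, and asked whether solvability can be determined at all. Combrink, Roselli and Fabian [4, 5] have since repaired CCBS on solvable instances. Their guarantees do not cover unsolvable ones.

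In this work we answer the question for every number of agents. For equal discs moving at unit speed on a directed straight-line graph with rational data, we prove the following.

- **Two agents** never need to move at the same time, so solvability is decidable in polynomial time (Theorem 1).
- **Three agents** admit a complete and optimal solver (Theorem 2).
- **Four or more agents** admit no complete solver, optimal or not (Theorem 4).

The positive results come from one geometric fact: a disc cannot overtake another that travels in a straight line at the same speed. For three agents, we show that this prevents a real-valued time offset from being stored exactly for long. Four agents can store one such offset. We prove that one real number, changed only by adding constants, is already enough for undecidability (Theorem 3).

## 2 MAPF$_R$ Problem Definition

We use the motion model of [2, 10] on a directed graph, as in [4]. An instance consists of a finite directed graph whose vertices are distinct points of $\mathbb Q^2$, a rational radius $r>0$, and a start and a goal vertex for each agent. An undirected edge is a pair of opposite edges.

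An agent traverses an edge along the straight segment, at unit speed and without stopping. It may wait at a vertex for any real duration, and it stays at its goal after its finite plan ends. Two agents **collide** when their centres are less than $2r$ apart. A **solution** is a collision-free set of plans. It is **optimal** if it minimises the sum of the agents' finishing times. A solver is **complete** if it always terminates, with a solution or a correct report that none exists.

A **move** $e$ is one traversal of an edge in a plan. We write $t(e)$ for its start time, $|e|$ for its length and $e(s)$ for its point at distance $s$. It occupies the closed time interval $[t(e),t(e)+|e|]$. A **position** is a vertex or an interior point of a specified edge. A **configuration** gives a position to every agent.

## 3 Background

### 3.1 Related Results

The solvers OC-CBS [4] and AOC-CBS [5] build on the shifting constraints of [10]. In a finite-precision model, they return an optimal solution whenever one exists. If discs must instead move one at a time, the state space is finite. That problem is NP-hard [1], and in fact PSPACE-complete [17], when the number of agents is part of the input.

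We borrow several ideas. Plans have been retimed through temporal networks [6] in earlier MAPF work [8], and octagonal constraints are standard in program analysis [12]. Miller [11] showed that irrational constants make reachability undecidable for timed automata with several clocks. Our automaton has a single register. It simulates a smaller copy of itself, in the spirit of fixed-point tile sets [7] and self-similar interval translation maps [3].

### 3.2 The Network of a Solution

The **network** of a solution $\Pi$ has the moves of $\Pi$ as nodes. An arc $e\to f$ of weight $\delta$ stands for $t(f)-t(e)\ge\delta$, and is **tight** if equality holds. There are two kinds of arc.

- Consecutive moves $e,f$ of one agent are joined by a **path arc** $e\to f$ of weight $|e|$.
- For moves $e,f$ of different agents, let
$$O(e,f)=\{(s,s')\in[0,|e|]\times[0,|f|] : \|e(s)-f(s')\|<2r\}.$$
This set is convex and relatively open. If it is non-empty, then $t(e)+s-t(f)-s'$ never vanishes on it and so has constant sign. Name the moves so that the sign is negative. We add a **cross arc** $e\to f$ of weight $\delta(e,f)=\sup_{O(e,f)}(s-s')$.

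The solution $\Pi$ satisfies all arcs. Each weight is algebraic, depends only on the two edges, and lies in $[-|f|,|e|]$. Hence a tight arc joins moves whose time intervals intersect.

**Lemma 1.** *For each agent that moves, keep a non-empty set of consecutive moves. Give these moves new start times that satisfy all arcs among them. Let $\tau$ be a time such that, for each such agent,*

- *the first kept move is its first move in $\Pi$ or ends by $\tau$, and*
- *the last kept move is its last move in $\Pi$ or starts no earlier than $\tau$.*

*Then there is no collision at $\tau$. In particular, every non-negative timing of all moves that satisfies all arcs is a solution.*

*Proof.* Suppose agents $A$ and $B$ collide at $\tau$. In $\Pi$ they occupy these points of their paths at disjoint times, so say $A$ leaves its point before $B$ reaches its own. Write the points as $e(s)$ with $s<|e|$ and $f(s')$ with $s'>0$. Both moves are kept, and $e\to f$ is an arc.

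In the new timing, $t(f)+s'\le\tau\le t(e)+s$. So $t(f)-t(e)\le s-s'<\delta(e,f)$, where the last inequality holds because $s$ can be increased within $O(e,f)$. This violates the arc. ∎

The next lemma reduces complete optimal solving to deciding solvability.

**Lemma 2.** *There is an algorithm that returns an optimal solution of every solvable instance.*

*Proof.* For fixed paths, the feasible start times form a closed semialgebraic set. The cost attains its minimum on this set if it is non-empty. Tarski's procedure [16] decides emptiness and finds a minimiser. Enumerate tuples of paths until one is feasible. Its cost bounds the number of moves in any better solution, which leaves finitely many tuples to examine. ∎

## 4 Case 1: At Most Three Agents

### 4.1 Two Agents

**Lemma 3.** *In the network of a solution, the moves of any two agents induce an acyclic graph.*

*Proof.* Take a cycle on the moves of $A$ and $B$. Let $e$ be the earliest move of $A$ on it and $f'$ the earliest move of $B$. The cycle enters them by cross arcs $f\to e$ and $e'\to f'$. If $e\ne e'$ and $f\ne f'$, then
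$$t(f)<t(e)+|e|\le t(e')<t(f')+|f'|\le t(f),$$
which is absurd. By symmetry assume $f=f'$. A pair of moves has at most one arc, so $e$ strictly precedes $e'$.

Choose $(s,s')\in O(e,f)$ and $(z,z')\in O(e',f)$. Put $t_1=t(e)+s$ and $t_2=t(e')+z$. Then
$$t(f)+s'<t_1\le t_2<t(f)+z',$$
so $B$ is on $f$ throughout $[t_1,t_2]$. Let $v$ be the direction of $f$, and let $h(t)=\langle x_A(t)-x_B(t),v\rangle$, where $x_A,x_B$ are the centres.

At $t_1$, sliding $B$ back to $f(s')$ would bring it closer to $A$, so $h(t_1)<0$. At $t_2$, sliding $B$ forward to $f(z')$ would bring it closer, so $h(t_2)>0$. But $h$ cannot increase on $[t_1,t_2]$, because $A$ has speed at most one. ∎

**Theorem 1.** *A solvable two-agent instance has a solution in which only one agent moves at a time. Solvability for two agents is decidable in polynomial time.*

*Proof.* Execute the moves one after another in a topological order of the network. Every arc leaving $e$ has weight at most $|e|$, so Lemma 1 gives a solution. It therefore suffices to search over pairs of vertices. Each step compares a rational squared point-to-segment distance with $4r^2$. ∎

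### 4.2 Pinned Configurations

Now take three agents. Let $L$ and $\ell$ be the greatest and least edge lengths. **Mark** every vertex. For each pair of edges with $O(e,f)\ne\emptyset$ and $0<-\delta(e,f)<|f|$, also mark the position $f(-\delta(e,f))$. A configuration is **pinned** if at least two agents are at marked positions.

**Lemma 4.** *A solvable instance has a solution that is pinned at some time in $[2jL,(2j+1)L]$ for every integer $j\ge0$.*

*Proof.* Treat $\tau=0,2L,4L,\dots$ in turn. Delay all moves starting at or after $\tau$ by the largest common amount $d\in[0,L]$ that preserves all arcs. By Lemma 1 we still have a solution, and it is unchanged up to time $\tau$.

If $d=L$, all agents are at vertices at time $\tau+L$. Otherwise a cross arc $e\to f$ from a delayed move to an undelayed move is tight. Then $\tau\le t(e)=t(f)-\delta(e,f)<\tau+L$, and the configuration at time $t(e)$ is pinned.

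Each step postpones the end of the solution by at most $L$ and advances $\tau$ by $2L$. So $\tau$ eventually passes the end. ∎

We describe a pinned configuration by a pair $(q,o)$. The **mode** $q$ lists two agents with their marked positions, and the edge or vertex of the third agent. The **offset** $o$ is the third agent's distance along its edge, or $0$ at a vertex. There are finitely many modes.

Cut the solution of Lemma 4 at pinned times into **blocks**. A move is **inner** to a block $[T,T']$ if its time interval lies in $(T,T')$. We cut so that every block except the last has at least $24L/\ell$ inner moves, and the number of inner moves per block has a computable bound. This is possible because pinned times occur at most $3L$ apart.

For a block, keep the moves that meet $[T,T']$, together with each agent's preceding and following move where these exist. Regard $T$, $T'$ and the kept start times as variables, subject to:

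1. the arcs among kept moves;
2. $T\le T'$, and all weak inequalities that hold in the solution between $T$ or $T'$ and the start or end of a kept move;
3. an equation $T=t(f)+s$ for each marked interior position $f(s)$ in the initial mode, and likewise for $T'$.

These are difference constraints, and they define a polyhedron $\mathcal P$. By Lemma 1, each point of $\mathcal P$ gives a collision-free motion from $(q,o)$ to $(q',o')$, with the modes fixed. The offset $o$ is either $0$ or $T-t(g)$ for a fixed move $g$. Similarly, $o'$ is $0$ or $T'-t(g')$.

The set of pairs $(o,o')$ that arise is an **octagon**, meaning that it is defined by bounds on $o$, $o'$ and $o\pm o'$. Indeed, fixing the offsets adds difference constraints. Feasibility is then decided by the weights of simple cycles, in which each offset has coefficient $0$ or $\pm1$. We call an octagon **rigid** if it is a segment of positive length and slope $\pm1$. A rigid octagon would transmit a real number exactly.

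### 4.3 Property of Blocks

**Lemma 5.** *The octagon of a block is not rigid.*

*Proof.* The last block has $o'=0$. Any other block has $T'-T\ge8L$ throughout $\mathcal P$, because of its number of inner moves.

Work at a point of the relative interior of $\mathcal P$. A constraint that is tight there is tight on all of $\mathcal P$. View the tight constraints as arcs between variables, and call the connected components **classes**. Each class is strongly connected. Otherwise some tight arc $x\to y$ has no return path, and slightly delaying everything reachable from $y$ would make that arc slack. Differences within a class are constant on $\mathcal P$, and each class can be shifted slightly on its own.

Suppose the octagon is rigid. Both offsets vary, so $T$ and $t(g)$ lie in different classes $K_1,K_2$, and $T'$ and $t(g')$ also lie in different classes. Since $o+o'$ or $o-o'$ is constant, these are the same two classes.

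Treat $T$ and $T'$ as one-point intervals. Tight constraints join intersecting intervals, so the moves of each of $K_1,K_2$ cover $[T,T']$. Two moves of one agent that share an instant are joined by a tight arc. Hence:

> (∗) At each instant of $[T,T']$, both classes contain a current move, and no agent has a current move in both.

We show that the tight arcs between inner moves of $K_1$ form no cycle, and then that they form one.

*There is no cycle.* Group these moves into **trips**, which are maximal sequences of consecutive moves of one agent without waiting. Different trips of one agent are disjoint in time. By (∗), no three trips share an instant. Their intersection graph is thus a triangle-free interval graph, and so a forest.

Take a non-empty closed walk of tight arcs that visits the fewest trips. The visited trips form a tree with more than one node. Let $S$ be a leaf and $R$ its neighbour. Each visit to $S$ leaves $R$ at a move $e$ and returns at a move $e'$. By Lemma 3, $e'$ comes strictly after $e$. We can therefore replace the visit by the tight path arcs from $e$ to $e'$. This removes $S$ from the walk, a contradiction.

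*There is a cycle.* Only inner moves meet $(T+L,T'-L)$. By strong connectivity, each of $K_1,K_2$ has a tight **forward path** of inner moves. Its first move starts by $T+L$, and its last move ends no earlier than $T'-L$. Each class also has a **backward path**, with these two conditions exchanged.

Let $\tau\in\{T+3L,T+7L\}$. The backward path of $K_2$ has an arc from a move ending at or after $\tau$ to a move ending before $\tau$. This is a cross arc, and its two moves share an instant $\tau^*\in[\tau-L,\tau)$. By (∗), only the remaining agent serves $K_1$ at $\tau^*$. So exactly one move of $K_1$ contains $\tau^*$ together with the instants just before it. Every tight path in $K_1$ that covers those instants uses this move.

The two values of $\tau$ give distinct moves $b_1$ and $b_2$. The forward path of $K_1$ passes $b_1$ and then $b_2$. Its backward path passes $b_2$ and then $b_1$. Together they contain a cycle. ∎

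### 4.4 Termination

**Theorem 2.** *MAPF$_R$ with at most three agents has a complete and optimal solver.*

*Proof.* By Lemma 2 it suffices to decide solvability, and we may assume exactly three agents. Blocks have boundedly many moves, so we can list finitely many candidate systems of the form 1–3. Using Tarski's procedure, retain a candidate if all its points give collision-free motions between its modes and its octagon is non-empty and not rigid. By Lemmas 4 and 5, the instance is solvable exactly when the retained octagons lead from the start configuration to the goal configuration.

Explore the tree of pairs $(q,I)$, where $I$ is an interval of offsets. The root is the start mode with $I=\{0\}$. The children of a node are its non-empty images under the retained octagons. Do not expand $(q,I)$ if it has a proper ancestor $(q,I')$ with $I\subseteq I'$. This rule never cuts a shortest route to the goal. By König's lemma, it remains to exclude an infinite branch $(q_n,[-y_n,x_n])_{n\ge0}$.

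Write an octagon with its best bounds
$$-a'\le o'\le a,\qquad -b'\le o'-o\le b,\qquad -c'\le o'+o\le c,$$
together with its bounds on $o$. Eliminating $o$ shows that a non-empty image of $[-y,x]$ is $[-y',x']$, where
$$x'=\min(a,\ x+b,\ y+c),\qquad y'=\min(a',\ y+b',\ x+c').$$
A non-rigid octagon without interior lies on a horizontal or vertical line, and then the image is simply $[-a',a]$. For all other retained octagons, $b+b'$ and $c+c'$ are at least some fixed $\gamma>0$.

Thus each new endpoint is a constant, or an old endpoint (its **parent**) plus a constant. If the new endpoints have two different parents, the width $x+y$ grows by at least $\gamma$. Widths lie in $[0,L]$, so this happens at most $L/\gamma$ times in a row. After any other step, one of $x$, $y$ and $x-y$ takes one of finitely many values. It follows that, for every $n$, one of $x_n$, $y_n$ and $x_n-y_n$ lies in a fixed finite set.

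Let the **type** of a node record its mode, one such quantity and its value. There are finitely many types, say $M$. Within a type, each of $x_n,y_n$ is a constant or a single parameter $z_n$ plus a constant, and the interval grows with $z_n$. By the pruning rule, $z_n$ strictly increases along the nodes of one type. It is also bounded.

Some type contains infinitely many pairs $i<j\le i+M$. Tracing parents from $j$ back to $i$ shows that $z_j$ or $z_j-z_i$ lies in a fixed finite set. The former happens only finitely often, because the $z_j$ are distinct. So does the latter, because $0<z_j-z_i\to0$. This is a contradiction. ∎

## 5 Automata with One Real Register

A **window automaton** has finitely many states, each with a bounded closed interval called its window. Each of its finitely many transitions $p\to q$ carries a real **shift** $w$. The transition leads from $(p,x)$ to $(q,x+w)$, provided that $x+w$ lies in the window of $q$. The register starts at $0$. We show that reachability is undecidable with constants in the field
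$$\mathbb K=\mathbb Q(\sqrt5,\sqrt{13},\sqrt{17},\sqrt{29},\sqrt{37},\sqrt{41}).$$

### 5.1 Queue Machines

A queue machine has states $0,\dots,k$, and its letters are positive multiples of $k+1$. An instruction $(p,a,q,b,c)$ applies in state $p\ne0$ when the queue begins with the letter $a$. It removes $a$, appends $b$ and $c$, and enters state $q$. Either of $b,c$ may be $0$, which appends nothing.

The machine starts in state $p^*$ with the single letter $a^*$. It accepts if it can reach state $0$ with an empty queue. Acceptance is undecidable, since a queue can rotate the tape of a Turing machine and erase it on halting (compare [13]).

A **tile** is an instruction or an idle tuple $(p,0,p,0,0)$. The idle tile with $p=0$ is **null**. For a tile $d=(p,a,q,b,c)$, put
$$\alpha_d(X)=p+a-qX,\qquad \beta_d(X)=-bX-cX^2.$$

**Lemma 6.** *The machine accepts if and only if some finite sequence of tiles satisfies*
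$$\sum_{i\ge0}\bigl(\alpha_{d_i}(X)X^i+\beta_{d_i}(X)X^{2i}\bigr)=p^*+a^*.\tag{1}$$

*Proof.* Pad the sequence with null tiles. Compare coefficients, separating states from letters by reduction modulo $k+1$. Then (1) says that $(p_0,a_0)=(p^*,a^*)$ and that
$$p_{i+1}=q_i,\qquad a_{2i+1}=b_i,\qquad a_{2i+2}=c_i\qquad(i\ge0).$$
Read the non-zero entries of $a_i,\dots,a_{2i}$ as the queue before tile $i$. Each tile then executes an instruction or changes nothing. Eventually the state is $0$ and the queue is empty.

Conversely, given an accepting computation, use an idle tile whenever $a_i=0$ and the next instruction otherwise. ∎

The coefficients in (1) are integers bounded in terms of the machine alone. So for all sufficiently small $\mu>0$, identity (1) is equivalent to its value at $X=\mu$, whatever the length of the sequence.

### 5.2 Construction of the Automaton

Let $A$ be a large integer. All implied constants in this section are computable from the machine, so a sufficient value of $A$ is computable too.

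**Scaling.** The ring $R=\mathbb Z[\sqrt5,\sqrt{13},\sqrt{17},\sqrt{29}]$ has a $\mathbb Z$-basis of 16 square roots. Its $(A+1)^{16}$ elements with coefficients in $\{0,\dots,A\}$ lie in an interval of length $O(A)$. Subtracting the closest two gives $\mu\in R$ with coefficients of size at most $A$ and
$$0<\mu=O(A^{-15}).$$

Let $\Lambda=R^3$, and identify an integer $j$ with $(j,0,0)$. For $y\in\Lambda$ and $n\ge0$, define
$$\Phi y=(\mu y_1,\mu y_2,\mu^2y_3),\qquad \operatorname{val}_n(y)=y_1+\sqrt{37}\,y_2+\mu^n\sqrt{41}\,y_3 .$$
The map $\operatorname{val}_0$ is injective, and
$$\operatorname{val}_n(\Phi y)=\mu\operatorname{val}_{n+1}(y).\tag{2}$$
In the 48-element basis of $\Lambda$, the matrix of $\Phi$ has entries $O(A^2)$. For a tile $d$, put $\pi_d=(0,\alpha_d(\mu),\beta_d(\mu))$. If $d$ is not null, then $5<\operatorname{val}_n(\pi_d)=O(1)$.

**States.** Let $\Delta=A^3$, $S=433\Delta$ and $g=6S$. Let $\Gamma$ consist of the 144 elements $\Delta^jb$, where $b$ is a basis element of $\Lambda$ and $j\in\{0,1,2\}$. Put
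$$\mathcal C=\{0\}\cup\{\gamma,\ 434\gamma,\ -435\gamma:\gamma\in\Gamma\},\qquad |\mathcal C|=433.$$

State $0$ is the **hub**. The other states are **spokes**, numbered $1,\dots,867$. They are $Y_c$ and $Z_c$ for each $c\in\mathcal C$, and one further spoke $F$. We identify each state with its number. Let $g_p=g+1$ if $p$ is some $Y_c$, and $g_p=g$ otherwise. Put
$$s_0=S,\qquad s_p=2\Delta g_p+5S\quad(p\ne0),\qquad h_p=S-868p.$$
The window of $p$ is $[0,\,s_p/(1-\mu)]$. Note that $h_p-q$ determines the pair of states $(p,q)$.

**Transitions.** The shifts lie in $\Lambda$. The finite sets $\mathcal T_c$ of integers are chosen below.

| Name | From → to | Shift | Range |
|---|---|---|---|
| lift | $p\to p$ | $s_p$ | all $p$ |
| leave | $p\to0$ | $h_p-s_p$ | $p\ne0$ |
| enter | $0\to q$ | $-q$ | $q\ne0$ |
| load | $0\to Y_c$ and $0\to Z_c$ | $2S+gN$ | $N\in\mathcal T_c$ |
| count | $Y_c\to Y_c$ | $-(g+1)+\Phi c$ | |
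| count | $Z_c\to Z_c$ | $-g+\Phi g$ | |
| return | $Y_c\to0$ | $-2S$ | |
| return | $Z_c\to0$ | $q-3S+\Phi(2S)$ | $q\in\{Y_c,Z_c\}$ |
| tile | $F\to F$ | $-s_F+\pi_d$ | $d$ not null |

Let $\mathcal A_n$ be this automaton with shifts evaluated by $\operatorname{val}_n$. We write its configurations as $(p,y)$ with $y\in\Lambda$. Such a pair is **valid** if $\operatorname{val}_n(y)$ lies in the window of $p$.

Call a transition **ordinary** if it is not a load. There are $O(1)$ ordinary transitions. By inspection, each has a shift $w_e=\sum_{\gamma\in\Gamma}a_{e,\gamma}\gamma$ with integers $a_{e,\gamma}=O(A^2)$.

**Lemma 7.** *One can compute integers $N_{e,c}=\Delta+O(A^2)$, for ordinary $e$ and $c\in\mathcal C$, with the following properties.*

1. *If $e$ goes from $p$ to $q$, then $\sum_cN_{e,c}\,c=w_e$ and $\sum_cN_{e,c}=h_p-q$.*
2. *Suppose non-negative integers $\lambda_{e,c}$ satisfy $\sum_{e,c}\lambda_{e,c}N_{e,c}=h_p-q$ for some states $p,q$. Then there is an $e$ from $p$ to $q$ such that $\lambda_{e,c}=1$ for all $c$, and all other entries are zero.*

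*Proof.* For each pair $(e,\gamma)$, take free integers $u,u'$ and set
$$N_{e,434\gamma}=\Delta+u,\qquad N_{e,-435\gamma}=\Delta+u',\qquad N_{e,\gamma}=\Delta+a_{e,\gamma}-434u+435u'.$$
This gives the first equation of part 1. The second equation defines $N_{e,0}$.

Consider the $O(1)$ vectors $\lambda$ whose entries sum to 433. The coefficients of $u$ and $u'$ in $\sum\lambda_{e,c}N_{e,c}$ are
$$(\lambda_{e,434\gamma}-\lambda_{e,0})-434(\lambda_{e,\gamma}-\lambda_{e,0}),\qquad(\lambda_{e,-435\gamma}-\lambda_{e,0})+435(\lambda_{e,\gamma}-\lambda_{e,0}).$$
The entries of $\lambda$ lie in $[0,433]$. So these coefficients all vanish only when every $\lambda_{e,c}$ is independent of $c$. In that case $\lambda$ selects a single $e$, and the sum identifies the endpoints of $e$.

For any other such $\lambda$ and any $p,q$, the equation in part 2 defines a hyperplane in the free integers. An integer grid with more values per coordinate than there are hyperplanes has a point outside all of them. Choose such a point, of size $O(1)$. Then every $N_{e,c}$ is $\Delta+O(A^2)$. Since $h_p-q=433\Delta-O(1)$, the equation in part 2 forces the entries of $\lambda$ to sum to 433. ∎

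We complete the construction by setting $\mathcal T_c=\{N_{e,c}:e\text{ ordinary}\}$.

### 5.3 Self-Simulation

Call a configuration **ready** if it is valid and a lift can be applied to it. By (2) and the choice of windows,
$$(p,\Phi y)\text{ is ready in }\mathcal A_n\iff(p,y)\text{ is valid in }\mathcal A_{n+1}.\tag{3}$$
A **segment** is a run that begins with a lift and contains no other lift.

**Lemma 8.** *Let $(p,\Phi y)$ be ready in $\mathcal A_n$.*

1. *A segment from it without a tile ends at some $(q,\ j+\Phi(y+\rho))$. Here $j$ is an integer in $[0,s_q]$, and the three components of $\rho$ are $O(\Delta^3)$. If $j=0$, then $\rho$ is the shift of a transition from $p$ to $q$.*
2. *A segment from it with a tile has $p=F$ and ends at $(F,\Phi y+\pi_d)$. No transition applies there.*
3. *If $(p,y)\to(q,y')$ is a step of $\mathcal A_{n+1}$, then some segment from it ends at $(q,\Phi y')$.*

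*Proof.* Until a tile is used, let $j$ be the sum of the integer terms of the shifts taken, and $\rho$ the sum of the arguments of $\Phi$. For $O(\Delta)$ steps, the register differs from $j$ by $O(\mu\Delta^3)=O(A^{-6})$. During these steps, the windows force $0\le j\le s_q$ in each state $q$. We show that these integer bounds alone limit a segment to $O(\Delta)$ steps. By induction they then hold throughout.

In a spoke $q$, a lift needs $j=0$ and a count needs $j\ge g$. A return needs $j\in[2S,4S]$. A leave or a tile needs $j\ge s_q-S$.

After the initial lift, $j=s_p$. Suppose $p$ is a spoke. After any count, $j\equiv5S\pmod{g_p}$ and $j<s_p-S$, so only more counts can follow and $j$ never reaches $0$. The alternatives are to take a tile or to leave at once. Hence, for every $p$, the first value seen in the hub is $h_p$.

From a hub value $h\in[0,S]$ there are three options.

- **Enter $q$.** Then $j=h-q<S$. Only a lift can follow, and only if $h=q$.
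- **Load $N$ into $Y_c$.** After $i$ counts, $j=2S+(h-N)+(N-i)(g+1)$. This is never $0$ and stays below $s_{Y_c}-S$. A return requires $i=N$. The completed *call* lowers the hub value by $N$ and adds $Nc$ to $\rho$.
- **Load $N$ into $Z_c$.** After $i$ counts, $j=2S+h+(N-i)g$, and the same reasoning applies. The completed call lowers the hub value by $S-q'$, where $q'\in\{Y_c,Z_c\}$. It adds $2S+gN$ to $\rho$.

Each visit to a spoke takes $O(\Delta)$ steps, and each call lowers the hub value by at least $\Delta/2$. This proves the bound on the length.

If the segment ends in state $q$ with $j=0$, its calls lower the hub value by exactly $h_p-q$. A call to some $Z_c$ leaves no room for another call. In that case $h_p-q=S-q'$, so $p=0$ and $q=q'$, and $\rho$ is the shift of a load from $0$ to $q$. Otherwise Lemma 7 shows that $\rho=w_e$ for an ordinary $e$ from $p$ to $q$. This proves part 1.

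The same analysis shows that a tile can only follow a lift directly. Afterwards the register lies in $[5,S]$, where no transition of $F$ applies. This proves part 2.

For part 3, lift and then leave if $p\ne0$. For an ordinary transition $e$, call each $Y_c$ with $N_{e,c}$. For a load, make the corresponding single call to $Z_c$. Finally, enter $q$ if $q\ne0$. The configurations just after the lift and at the end are valid by (3). At all the others, $j$ is at distance at least $1$ from both ends of the window. ∎

**Lemma 9.** *Let $z\in\Lambda$ have $z_1=0$. Then $\mathcal A_n$ can reach $(F,z)$ from $(F,0)$ if and only if $z=\sum_i\Phi^i\pi_{d_i}$ for a finite sequence of tiles.*

*Proof.* Suppose $\mathcal A_{n+1}$ reaches $(F,y)$. By Lemma 8(3), $\mathcal A_n$ reaches the ready configuration $(F,\Phi y)$. A lift and a tile then give $(F,\Phi y+\pi_d)$ for any non-null $d$. Induction on the number of tiles proves sufficiency.

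For necessity we use induction on the length of the run, for all $n$ at once. We also prove that every reachable $(q,z)$ has $-1<z_1<s_q+1$. The empty run is trivial.

Any other run starts with a lift, and we split it into segments. Each segment except the last ends in a ready configuration, so it has no tile and ends with $j=0$. By Lemma 8(1) and (3), each of these segments simulates one step of $\mathcal A_{n+1}$. So the last segment starts at some $(p,\Phi y)$, where $\mathcal A_{n+1}$ reaches $(p,y)$ by a shorter run.

If the last segment has a tile, then $p=F$, $z=\Phi y+\pi_d$ and $z_1=\mu y_1$. Both claims follow by induction.

Otherwise $z_1=j+O(A^{-6})$, which gives the bound. Suppose also that $q=F$ and $z_1=0$. Then $j=0$ and $z=\Phi y'$, where $y'_1=0$ and $y'-y$ is the shift of a transition from $p$ to $F$. That transition is not a lift, because $y_1>-1$. It is therefore an enter or a tile, and it lowers the register. Since $\operatorname{val}_{n+1}(y')\ge0$ by (2), the configuration $(F,y')$ is valid.

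Every segment here has at least two steps, so $\mathcal A_{n+1}$ reaches $(F,y')$ by a shorter run. Apply induction to $y'$ and put a null tile in front. ∎

**Theorem 3.** *It is undecidable whether a window automaton with constants in $\mathbb K$ can reach a given state whose window is $\{0\}$.*

*Proof.* Start $\mathcal A_0$ at $(F,0)$ and add two states $F'$ and $F''$. Add a transition $F\to F'$ with shift $0$. At $F'$, add loops with shifts $\pm(0,b,-b)$ for each basis element $b$ of $R$. Add a transition $F'\to F''$ with shift $-(0,p^*+a^*,0)$, and give $F''$ the window $\{0\}$.

Any multiset of loops can be ordered so that the register stays within one loop's shift of the interval between its initial and final values. To do so, step down when above the final value and up otherwise. Give $F'$ a window wide enough for this.

Since $\operatorname{val}_0$ is injective, $F''$ is reachable exactly when some reachable $(F,z)$ has $z_1=0$ and $z_2+z_3=p^*+a^*$. By Lemma 9, this is equation (1) at $X=\mu$. Lemma 6 completes the proof. ∎

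We need this result in a normal form. A **program** is a finite directed graph in which each node either adds a number $q\sqrt m$ to the register $x$, or tests $x\le0$, $x\ge0$ or $x=0$. Here $q$ is rational and $m$ is a positive sum of two integer squares. The first node tests $x=0$. There is a separate stop node, which has no successors and whose predecessors all test $x=0$. The program **accepts** if some path from the first node to the stop node passes all its tests, starting from $x=0$.

Our six primes are sums of two squares, and so are their products. Every element of $\mathbb K$ is therefore a sum of terms $q\sqrt m$. Each shift and each window check can thus be written as a chain of nodes, so acceptance of programs is undecidable. The windows give a computable bound on the register. After scaling by a rational number, we may assume that all register values and all added numbers have size at most any prescribed $\zeta>0$.

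## 6 Case 2: Four Agents

We place four large discs in a ring and send three signals around it. One signal is a deadline: each agent forces the next to depart. The other two are permissions: each agent releases the next after a set time. The two lags between the permissions and the deadline will hold $x$ and $-x$. Unnecessary waiting can only lower their sum, and a final test detects any loss.

### 6.1 The Nominal Motion

Agent indices are taken modulo 4. Let
$$n_1=(1,0),\qquad n_2=(-8/17,\ 15/17),\qquad n_3=-n_1,\qquad n_4=-n_2.$$
Choose rational points $o_i$ with $o_{i+1}=o_i+2rn_i$. Agent $i$ will stay within a distance of $o_i$ that is independent of $r$. Both diagonals of this rhombus have length at least $2r\sqrt{18/17}$. So opposite agents never collide when $r$ is large.

Describe a point $x$ of agent $i$ by
$$u=\langle x-o_i,n_i\rangle,\qquad w=-\langle x-o_i,n_{i-1}\rangle.$$
These measure its advance towards the next and the previous agent. The distance between agents $i-1$ and $i$ is
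$$2r-(u_{i-1}+w_i)+O(1/r),\tag{4}$$
and the first derivatives of the error are also $O(1/r)$. A displacement $(u,w)$ has length $\sqrt{u^2+w^2-2c_iuw}/\sigma$, where $\sigma=15/17$ and $c_i=(-1)^i\,8/17$.

Let $(b_i,U_i)=(16,0)$ for odd $i$ and $(17,120/17)$ for even $i$. Take a small rational $\eta>0$ and put $\varepsilon=\eta^2$. In the **nominal motion**, agent $i$ repeatedly follows the closed polygon below at unit speed, with five pauses. The point $Q$ is at distance exactly $b_i$ from $P$, and $E$ lies on the ray $PQ$. The points $Q,R_1,R_2$ are interior to sides.

| Point | $u$ | $w$ | Time, $i$ odd | Time, $i$ even |
|---|---|---|---|---|
| $P$ | $-\eta$ | $0$ | 0 and 66 | 0 and 66 |
| $Q$ | $0$ | $-\sigma b_i+O(\eta)$ | 16 | 17 |
| $E$ | $9\varepsilon$ | $-\sigma b_i+O(\eta)$ | pause 0.25 | pause 0.5 |
| $S_1$ | $U_i+8\varepsilon$ | $-5\varepsilon$ | 32.25 | 32.5 |
| $A$ | $6\varepsilon$ | $-6\varepsilon$ | pause 16.25 | pause 8.75 |
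| $R_1$ | $5\varepsilon$ | $-7\varepsilon$ | 48.5 | 49.25 |
| $B$ | $4\varepsilon$ | $-8\varepsilon$ | pause 0.25 | pause 0.25 |
| $S_2$ | $4\varepsilon$ | $-2\varepsilon$ | 48.75 | 49.5 |
| $C$ | $3\varepsilon$ | $-3\varepsilon$ | pause 16.75 | pause 16.25 |
| $R_2$ | $2\varepsilon$ | $-4\varepsilon$ | 65.5 | 65.75 |
| $D$ | $\varepsilon$ | $-5\varepsilon$ | pause 0.5 | pause 0.25 |

The passing times are exact, and the pauses are given up to $O(\eta)$. To the same accuracy, the sides $PE$, $ES_1$ and $S_1A$ have lengths $16,16,0$ for odd $i$ and $17,15,8$ for even $i$. All other sides have length $O(\eta)$.

Agent $i$ leaves $P$ when agent $i-1$ passes $Q$. By the table, it then passes $S_j$ when agent $i-1$ passes $R_j$, for $j=1,2$. We call these three instants **contacts**. A traversal of $PE$ is a **thrust**.

**Lemma 10.** *For small $\eta$, the function $G=u_{i-1}+w_i$ is negative except at contacts. At a contact it is zero, with positive left derivative and negative right derivative.*

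*Proof.* Measure time from agent $i$'s departure from $P$, and let $t_j$ be its time at $S_j$. Write $u=u_{i-1}$ and $w=w_i$. The table gives $G=0$ at the contacts. Along the polygon from $A$ to $D$, the coordinate $u$ falls at rate at most $\sigma\sqrt{17/18}<\sigma$.

*From $0$ to $t_1$.* Until agent $i$ reaches $E$, $w$ falls at rate $\sigma+O(\eta)$, while $u$ rises at rate at most $8/17+O(\eta)$. From then until time 24, we have $w<-7.2$ and $u<7.1$. By time 24, agent $i-1$ has reached $A$. After that, $w$ rises at rate at least $\sigma-O(\eta)$, so $G$ rises to $0$ at a positive rate.

*From $t_1$ to $t_2$.* Here $u<5\varepsilon$, and $w\le-5\varepsilon$ until agent $i$ leaves $B$. On $BS_2$, $w$ rises at rate $\sigma$, so $G$ rises to $0$ at a positive rate.

*From $t_2$ to $66$.* Here $u<2\varepsilon$, and $w\le-2\varepsilon$ until agent $i$ leaves $D$. By then agent $i-1$ is between $P$ and $Q$. Both $u$ and $w$ now rise to $0$ at positive rates.

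Finally, both $u$ and $w$ fall just after $t_1$ and just after $t_2$. ∎

The table also gives three blocking properties. In each of the following situations, $u_{i-1}+w_i>0$.

- **(B1)** Agent $i$ is anywhere from $S_1$ to $P$, and agent $i-1$ is at $E$.
- **(B2)** Agent $i$ is at $S_j$, and agent $i-1$ is anywhere from $E$ up to, but not including, $R_j$.
- **(B3)** Agent $i$ is at $P$, and agent $i-1$ is beyond $Q$ on $PE$.

In (B2) and (B3), the sum crosses zero with non-zero slope at $R_j$ and $Q$ respectively.

### 6.2 Construction of the Instance

Fix $\eta$. Choose a rational $\zeta>0$ that is sufficiently small in terms of $\eta$, and a rational $r\ge1/\zeta$. Take a program scaled to size $\zeta$. Below, *near* means within $O(\zeta)$, with constants that may depend on $\eta$ but not on the program.

For a node $\nu$, let $\omega_\nu\in\mathbb Q\sqrt{m_\nu}$ be the number it adds. For tests and the stop node, put $\omega_\nu=0$ and $m_\nu=1$. Rational points are dense on the unit circle. Multiplying them by $a+b\mathrm i$ shows that they are also dense on the circle of radius $\sqrt m$, where $m=a^2+b^2$.

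We replace every pause by a **coil**, which is a long directed path confined to a small neighbourhood. Appendix A constructs coils with rational vertices and any length $q_0+q_1\sqrt m$, for rational $q_0\ge1/8$ and $q_1\ge0$.

Each of agents 2, 3 and 4 receives one directed cycle near its nominal polygon. Agent 1 receives a thrust edge $P_\nu E_\nu$ for each node $\nu$. For each arc $(\nu,\nu')$ of the program, it also receives a **return path** from $E_\nu$ to $P_{\nu'}$ near the rest of its polygon. All points below are rational and near their nominal places. Superscripts name agents.

**Thrust edges.** Choose $Q^1$, and then $P^2,Q^2,P^3,Q^3,P^4$ in this order. Make each $P^{i+1}$ exactly $2r$ away from $Q^i$, and make $|P^2Q^2|$ and $|P^3Q^3|$ rational. Choose a rational unit direction $d$ for the thrust of agent 4. Choose also a rational vector $v$ of length $2r$, near the nominal vector from agent 4's $Q$ to agent 1's $P$.

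For each node $\nu$, take a different line through $Q^1$. It should be near agent 1's thrust direction and spanned by a rational vector of length $\sqrt{m_\nu}$. Let $P_\nu$ be its intersection with the line $P^4+v+\mathbb Rd$, which it meets transversally. Put $Q^4_\nu=P_\nu-v$. Then
$$|P_\nu Q^1|\in\mathbb Q\sqrt{m_\nu},\qquad |P^4Q^4_\nu|\in\mathbb Q.$$
Extend each thrust edge to a rational endpoint near $E$.

**Other edges.** Keep every $R_j$ at its nominal place, so that all return paths of agent 1 pass through the same two points. Place each copy of $S_j$ exactly $2r$ away from the previous agent's $R_j$. Choose the free endpoints of the coils so that all remaining edges have rational lengths, and each $R_j$ is interior to its edge. There are infinitely many choices at each stage, so all vertices can be kept distinct.

**Coil lengths.** The coils at $E$, $B$ and $D$ have length $1/8$, unless a test changes them below. For agents 2–4, the coils at $A$ and $C$ have rational lengths near the nominal pauses. Let $V_j\in\mathbb Q$ be the total length of these three agents' stretches from $S_j$ to $R_j$.

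For an arc $(\nu,\nu')$, put
$$W=|P_\nu Q^1|+|P^2Q^2|+|P^3Q^3|+|P^4Q^4_{\nu'}|=66+O(\zeta).$$
Choose the coils of its return path to give the following exact lengths.

| Stretch | Length | Applies | Coil adjusted |
|---|---|---|---|
| $S_1$ to $R_1$ | $W-V_1-\omega_\nu$ | always | $A$ |
| $S_2$ to $R_2$ | $W-V_2+\omega_\nu$ | always | $C$ |
| $P_\nu$ to $S_1$ | $32.25$ | if $\nu$ tests $x\le0$ or $x=0$ | $E$ |
| $S_1$ to $S_2$ | $16.5$ | if $\nu$ tests $x\ge0$ or $x=0$ | $B$ |
| $S_2$ to $P_{\nu'}$ | $W-48.75$ | if $\nu$ tests $x=0$ | $D$ |

These coils exist. In the first two rows, the coil length is $|P_\nu Q^1|\mp\omega_\nu$ plus a rational number. The first term is a rational multiple of $\sqrt{m_\nu}$ near 16, so the rational number is at least $1/4-O(\eta)$. In the other rows, the coil length is rational and near the nominal pause.

Agents 2–4 start at $P$ and have goal $E$. Agent 1 starts at the $P$ of the first node, and its goal is the $E$ of the stop node.

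In this instance, each situation in (B1)–(B3) is a collision. Close to $R_j$ or $Q$, this follows from the exact distance $2r$ and the non-zero slope. Elsewhere it follows from (4) and a positive margin that is independent of $\zeta$. When agent 1 is at $P_\nu$, the point $Q$ in (B3) is $Q^4_\nu$.

### 6.3 Correctness of the Construction

**Lemma 11.** *If the instance is solvable, the program accepts.*

*Proof.* Fix a solution and a thrust $\theta$ of agent $i$. Consider the time interval from agent $i$'s preceding arrival at $S_1$ to the start of $\theta$. For a first thrust, let the interval begin at time $0$. By (B1), agent $i-1$ is never at $E$ during this interval. It must finish at $E$, so it has a well-defined next thrust to complete, which we call $\theta^-$.

By (B3), $\theta$ starts no later than $\theta^-$ passes $Q$. If $\theta^-$ is not a first thrust, then neither is $\theta$, and we can compare the two return paths that precede them. By (B2), agent $i$ reaches $S_j$ no earlier than agent $i-1$ reaches $R_j$.

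Agent 1 follows a path $\nu_0,\dots,\nu_N$ from the first node to the stop node. Let $t_n$ be the start time of its thrust $n$. For $n<N$, let $a_n$ and $a'_n$ be its next arrival times at $S_1$ and $S_2$. Write $W_n$ and $\omega_n$ for the constants of the arc $(\nu_n,\nu_{n+1})$.

Apply $\theta\mapsto\theta^-$ four times to thrust $n+1$ of agent 1. This gives some thrust $l$ of agent 1, with $t_{n+1}\le t_l+66+O(\zeta)$. A thrust and its return path take more than 60 time units, so $l\ge n$. If $l\ge1$, the inequalities at $S_1$ give $a_{l-1}<a_n$, so $l\le n$. In either case $l=n$.

Adding the inequalities around the ring now gives
$$t_{n+1}\le t_n+W_n\qquad(n<N),\tag{5}$$
$$a_{n+1}\ge a_n+W_n-\omega_n,\qquad a'_{n+1}\ge a'_n+W_n+\omega_n\qquad(n<N-1).$$
Put $\xi_n=t_n+32.25-a_n$ and $\xi'_n=t_n+48.75-a'_n$. Then
$$\xi_{n+1}\le\xi_n+\omega_n,\qquad \xi'_{n+1}\le\xi'_n-\omega_n.\tag{6}$$

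When they apply, the last three rows of the length table give $\xi_n\le0$, $\xi'_n\le\xi_n$ and, using (5), $\xi'_n\ge0$. So $\xi_n=\xi'_n=0$ at every test of $x=0$, and in particular for $n=0$ and $n=N-1$.

By (6), the sum $\xi_n+\xi'_n$ never increases. It is zero at both ends, so every inequality in (6) is an equality. Hence $\xi_n=x_n$ and $\xi'_n=-x_n$, where $x_n=\sum_{l<n}\omega_l$ is the register of the program. The inequalities from the table now say that every test on the path succeeds. ∎

**Lemma 12.** *If the program accepts, the instance is solvable.*

*Proof.* Take an accepting path $\nu_0,\dots,\nu_N$ with register values $x_n$. Every agent makes $N+1$ thrusts. For agent 1, set
$$t_0=0,\qquad t_{n+1}=t_n+W_n,\qquad a_n=t_n+32.25-x_n,\qquad a'_n=t_n+48.75+x_n.$$
In each round, agents 2–4 leave $P$ when their predecessor passes $Q$, and pass $S_j$ when it passes $R_j$. Apart from the starts and goals, all waiting takes place in the coils at $E$, $B$ and $D$.

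The ring closes exactly. In round $n<N$, agent 4 passes $Q^4_{\nu_{n+1}}$ at time $t_{n+1}$. If $n<N-1$, it passes $R_1$ at $a_n+W_n-\omega_n=a_{n+1}$ and $R_2$ at $a'_{n+1}$.

Since $|x_n|\le\zeta$, every time in round $n$, measured from $t_n$, is near its nominal value. The waits in coils of length $1/8$ are therefore positive. The waits in the three test coils are $-x_n$, $2x_n$ and $-x_n$. Each is non-negative when its row applies.

It remains to exclude collisions between neighbours. Around each contact, both agents travel without waiting along edges whose directions are near the nominal ones. At the contact their distance is exactly $2r$. By Lemma 10 and (4), the distance decreases before the contact and increases after it, on a neighbourhood whose size is independent of $\zeta$. Outside these neighbourhoods, Lemma 10 gives a positive margin that absorbs the $O(\zeta)$ errors.

This covers each pair from its first contact to its last. Before the first contact, agent $i-1$ has not reached $Q$, so nominally $u<0$ and $w\le0$, and the same argument applies. After the last contact, agent $i$ completes a thrust as in Lemma 10. It then stays at $E$, where $w<-14$, while always $u<7.1$. ∎

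**Theorem 4.** *For every fixed $k\ge4$, solvability of MAPF$_R$ with $k$ agents on a directed graph is undecidable. For $k=4$, this holds even when each agent has its own component and three of the components are simple cycles.*

*Proof.* The construction is effective. By Lemmas 11 and 12, it reduces acceptance of programs to solvability with four agents. Further agents can be parked on distant isolated vertices. ∎

## 7 Discussion

### 7.1 Consequences for Solvers

Lemma 2 and Theorem 4 show that termination on solvable instances, the guarantee pursued in [4, 5], cannot be strengthened to completeness in exact arithmetic. This applies to every algorithm, whether or not it is based on CBS. Nor does any computable function of a solvable four-agent instance bound its optimal cost, since such a bound would leave finitely many tuples of paths to test.

Li et al. [10] identify edge overlapping, vertex overlapping and buffering as obstacles to a solvability test. Theorem 2 allows all three. The instances of Theorem 4 have no buffering, because no two agents can use the same edge.

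### 7.2 Limits of the Results

The reduction uses one-way edges, exact tangencies and a radius that is large compared with the edges. It does not settle four or more agents on undirected graphs, on graphs without overlaps, or under a rule that forbids touching. The positive results rely on straight edges and a common speed. For three agents we prove termination but give no bound on the running time.

## 8 Conclusion

We have located the boundary of decidability for MAPF$_R$ with unit-speed discs on directed straight-line graphs. Two agents can always take turns. Three agents admit a terminating search over intervals of a single offset. Four agents can maintain one exact real register, and that register can encode an arbitrary computation. A complete solver for a fixed number of agents therefore exists exactly when that number is at most three.

## Appendix A: Constructing Coils

**Lemma 13.** *Let $X\ne Y$ be rational points at distance $O(\zeta)$, with $\zeta$ small. Let $q_0\ge1/8$ and $q_1\ge0$ be rational, and let $m$ be a positive sum of two integer squares. One can compute a polygonal path from $X$ to $Y$ of length $q_0+q_1\sqrt m$ that stays within $O(\zeta)$ of $X$. Its vertices are rational and distinct, and its inner vertices avoid any prescribed finite set.*

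*Proof.* Resolve $Y-X$ in a rational orthonormal frame as $h_1+h_2$, with both parts non-zero. Each part has rational length $O(\zeta)$. For an integer $J$, choose rational vectors $v_1,v_2$ with
$$\|v_1\|=\frac{q_1\sqrt m}{2J},\qquad \|v_2\|=\frac{q_0-\|h_1\|-\|h_2\|}{2J}.$$
For $i=1$ and then $i=2$, repeat $J$ times the four steps
$$v_i,\qquad \frac{h_i}{2J},\qquad -v_i,\qquad \frac{h_i}{2J},$$
omitting zero steps. The path ends at $Y$ and has the required length. For large $J$ it stays within $O(\zeta)$ of $X$.

There are infinitely many choices for the frame, and then for each of $v_1$ and $v_2$. At each stage, only finitely many choices cause a forbidden coincidence of vertices. ∎
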